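# SketchSFL: Split Federated Learning with Optimal, Dimension-Free Aggregation Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split federated learning (SFL) keeps the client-side sub-models consistent by periodic model aggregation (MA), whose cost grows with their number of parameters $d_c$. Under a fixed traffic budget, the convergence guarantee of AdaptSFL therefore deteriorates linearly in $d_c$. In this paper, we show that this dependence can be removed for feed-forward networks, without bounded gradients, data similarity, or a low-rank Hessian assumption. With $B$ uplink numbers and $B$ downlink bits of MA traffic per round, the proposed SketchSFL framework reaches mean squared gradient norm $\varepsilon$ in
$$O\Big(\frac{\beta\vartheta}{\varepsilon}\Big(1+\frac{\sigma^2}{N\varepsilon}+\frac{D_\varepsilon}{B}\Big)\Big)$$
rounds. The effective dimension $D_\varepsilon$ never exceeds $d_c$. It is also bounded in terms of $\varepsilon$ and the activation sizes and gradient variances of the client-side layers alone. We further prove that the term $D_\varepsilon/B$ is necessary for arbitrary randomized first-order protocols once $B\ge\log D_\varepsilon$.

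## I. Introduction

Much of the data used to train modern models is produced on edge devices with little memory and computing power. Federated learning [2] keeps these data local, but each device has to train the whole model. Split learning [3] moves the layers beyond a cut to a server. SFL [4] runs this split training on many devices in parallel and periodically aggregates their client-side sub-models. Its efficiency depends on the model splitting (MS) decision and on the traffic spent on MA.

Lin *et al.* [1] quantify both effects for their AdaptSFL framework. Consider $N$ devices with $\beta$-smooth losses, initial gap $\vartheta$, learning rate $\gamma\le1/\beta$, and MA interval $I$. Their main theorem states that
$$\frac1R\sum_{t=1}^R\mathbb E\|\nabla f(\mathbf w^{t-1})\|^2\le\frac{2\vartheta}{\gamma R}+\frac{\beta\gamma\sigma^2}{N}+\mathbb 1_{\{I>1\}}4\beta^2\gamma^2I^2G_c^2, \tag{1}$$
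where $\sigma^2$ bounds the gradient variance and $G_c^2$ bounds the second moment of the client-side gradient. One MA transfers $d_c$ numbers per device. A budget of $B<d_c$ numbers per round thus forces $I\ge d_c/B$, and the best guarantee that (1) provides is
$$R=\Theta\Big(\frac{\beta\vartheta}{\varepsilon}\Big(1+\frac{\sigma^2}{N\varepsilon}+\frac{d_c}{B}\cdot\frac{G_c}{\sqrt\varepsilon}\Big)\Big). \tag{2}$$

The factor $G_c/\sqrt\varepsilon$ can be removed by large batches or control variates [8], [9]. The factor $d_c$ is harder to remove. Lower bounds for compressed communication indicate that it is unavoidable for general smooth losses [20]–[22], and dimension-free guarantees rely on extra hypotheses about the Hessian spectrum [11]–[14].

This paper shows that a layered network needs no such hypothesis. The weights of a layer act on a mini-batch only through that layer's pre-activations. Combined with smoothness and bounded variance, this limits the damage caused by isotropic weight noise, however many weights there are. MA can then be replaced by a short random sketch. Our contributions are the following.

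- We bound the increase of the loss under Gaussian weight noise independently of $d_c$ (Lemma 1). Only the expected losses must be smooth.
- We design SketchSFL and prove a counterpart of (1) without client drift or second-moment bounds (Theorem 1). It replaces $d_cG_c/\sqrt\varepsilon$ in (2) by $D_\varepsilon$.
- We prove a lower bound for randomized protocols with arbitrary encodings and unlimited uplink (Theorem 2). It shows that $D_\varepsilon$ is the correct measure of how MS affects the required MA traffic.

Section II reviews earlier work, and Section III describes the system and the framework. Section IV analyzes convergence. Sections V and VI pose and solve the budgeted training problem. Section VII compares guarantees, and Section VIII concludes.

## II. Related Work

The bound (1) is a layer-wise version of the local SGD analysis of Yu *et al.* [5]. Han *et al.* [6] analyze SFL under data heterogeneity and partial participation. Zhao *et al.* [7] extend (1) to dynamic, client-specific cuts, and their drift term has the order of (1) for a common fixed cut. These works exchange complete sub-models, as do SCAFFOLD [8] and mini-batch SGD [9].

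The closest methods exchange projections onto shared random directions. Chen *et al.* [10] use this idea in SFL and obtain the rate $O(\sqrt{d_c/(PR)})$ with $P$ directions per round. Kou *et al.* [11] obtain a dimension-free SFL rate by assuming a low effective Hessian rank, which multiplies their leading term. Both also avoid client-side back-propagation, which we do not. Yue *et al.* [12], Li *et al.* [13], and Shrivastava *et al.* [14] reduce communication under Hessian trace or intrinsic-dimension conditions. Xie *et al.* [15] broadcast the low-rank factors of sample gradients, but these factors contain the layer inputs and grow with their dimension.

Several of our ingredients are known. The shared Gaussian sketch follows [12], and its sign quantization follows one-bit compressed sensing [18] and one-bit mean estimation [19]. The fact that weight noise acts only through pre-activations underlies local reparameterization [16] and dimension-free private learning of generalized linear models [17]. Our lower bound uses the chain method of Carmon *et al.* [23] and Arjevani *et al.* [24]. The compression lower bounds of Huang *et al.* [20], Gruntkowska *et al.* [21], and Tyurin [22] concern zero-respecting algorithms with prescribed classes of compressors. Ours has neither restriction.

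To our knowledge, no previous SFL guarantee under a fixed traffic budget is independent of $d_c$ under the assumptions of [1].

## III. The Sketch-based SFL Framework

### A. System Model

The system is that of [1]. The model $\mathbf w=(\mathbf w_1,\dots,\mathbf w_L)$ has $d_j$ parameters in layer $j$, and $L_c$ is the deepest cut among the devices. We write $\mathbf w=(\mathbf w_c,\mathbf w_s)$, where $\mathbf w_c\in\mathbb R^{d_c}$ holds the first $L_c$ layers.

- **Edge devices:** Device $i$ holds local data and a copy of the layers up to its cut.
- **Edge server:** It holds $\mathbf w_s$. If a device cuts before $L_c$, the edge server handles the remaining layers of $\mathbf w_c$ on its behalf.
- **Fed server:** It carries out client-side MA.

The goal is to minimize $f=\frac1N\sum_if_i$, starting from $\mathbf w^0$ with $f(\mathbf w^0)-\inf f\le\vartheta$. A training round gives device $i$ an unbiased estimate $\mathbf g_i(\mathbf w;\xi)$ of $\nabla f_i(\mathbf w)$, whose block in layer $j$ is $\mathbf g_{i,j}$. The mini-batches $\xi$ are independent across devices and rounds.

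In a feed-forward network, the mini-batch loss depends on $\mathbf w_j$ only through a vector of pre-activations
$$\mathbf A_j(\xi,\mathbf w_1,\dots,\mathbf w_{j-1})\,\mathbf w_j. \tag{3}$$
Back-propagation therefore returns a vector $\mathbf g_{i,j}$ in the row space of $\mathbf A_j$. The dimension of this space is at most the batch size times the output size of the layer. This holds for dense, convolutional, embedding, and affine normalization layers, with any activation functions and skip connections, provided that different layers do not share weights.

### B. The SketchSFL Framework

SketchSFL has a learning rate $\gamma$, an MA interval $I$, and a sketch length $M$. Put $\eta=\gamma I$. It alternates between two stages.

*a. Split Training Stage:* The devices and the edge server perform $I$ rounds of forward and backward propagation at the current model. Let $\bar{\mathbf g}_i$ be the average of the $I$ gradients of device $i$, and let $\mathbf g=(\mathbf g_c,\mathbf g_s)=\frac1N\sum_i\bar{\mathbf g}_i$.

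*b. Sketched Aggregation Stage:* This stage has three steps.

*b1) Projection:* A shared seed generates fresh independent standard Gaussian vectors $\mathbf z_1,\dots,\mathbf z_M\in\mathbb R^{d_c}$. Device $i$ uploads the numbers $\langle\mathbf z_k,\bar{\mathbf g}_{i,c}\rangle$.

*b2) Broadcast:* The fed server averages them to obtain $u_k=\langle\mathbf z_k,\mathbf g_c\rangle$. It broadcasts their signs, with $\operatorname{sign}(0)=1$, and the scale $\alpha=\frac1M\sum_k|u_k|$.

*b3) Update:* The model becomes
$$\mathbf w_c^+=\mathbf w_c-\frac{\eta\alpha}{M}\sum_{k=1}^M\operatorname{sign}(u_k)\,\mathbf z_k,\qquad \mathbf w_s^+=\mathbf w_s-\eta\,\mathbf g_s. \tag{4}$$

All copies of $\mathbf w_c$ stay identical, although no sub-model is transmitted. We denote the model after round $t$ by $\mathbf w^t$.

## IV. Convergence Analysis of SketchSFL

We keep the smoothness and variance assumptions of [1] and drop its second-moment assumption. The third assumption records the consequence of (3), so it holds automatically for the networks described above.

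**Assumption 1 (Smoothness).** *Each $\nabla f_i$ is $\beta$-Lipschitz.*

**Assumption 2 (Bounded variances).** *For all $i$, $j$, and $\mathbf w$, $\ \mathbb E\|\mathbf g_{i,j}(\mathbf w;\xi)-\nabla_jf_i(\mathbf w)\|^2\le\sigma_j^2$.*

**Assumption 3 (Layered client-side model).** *For $j\le L_c$, the vector $\mathbf g_{i,j}(\mathbf w;\xi)$ lies in a subspace that is determined by $(i,\xi,\mathbf w_1,\dots,\mathbf w_{j-1})$ and has dimension at most $r_j$, where $1\le r_j\le d_j$.*

Let $\sigma_c^2=\sum_{j\le L_c}\sigma_j^2$, $\sigma_s^2=\sum_{j>L_c}\sigma_j^2$, and $\sigma^2=\sigma_c^2+\sigma_s^2$. For $J\subseteq\{1,\dots,L_c\}$, define
$$r_J=\sum_{j\in J}r_j+\sum_{j\le L_c,\ j\notin J}d_j,\qquad\Gamma_J=\sum_{j\in J}\sigma_j\sqrt{r_j}.$$
Layers in $J$ are counted by their activations, and the others by their parameters. The *effective dimension* is
$$D_\varepsilon=\min_J\Big(r_J+\frac{\Gamma_J^2}{\varepsilon}\Big).$$
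With $r=\sum_{j\le L_c}r_j$, the two extreme choices of $J$ and the Cauchy–Schwarz inequality give
$$D_\varepsilon\le\min\{d_c,\ r(1+\sigma_c^2/\varepsilon)\}. \tag{5}$$

**Lemma 1.** *Under Assumptions 1–3, let $\mathbf Z$ be standard Gaussian on the client-side coordinates and zero on the others. For all $\mathbf w$, $J$, and $s\ge0$,*
$$\mathbb Ef(\mathbf w+s\mathbf Z)\le f(\mathbf w)+\frac{\beta r_Js^2}{2}+\sqrt2\,\Gamma_Js.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Under Assumptions 1–3, let $0<\gamma\le1/(8\beta I)$ and let $R$ be a positive multiple of $I$. For every $J$ with $M\ge r_J+1$, SketchSFL satisfies*
$$\frac1R\sum_{t=1}^R\mathbb E\|\nabla f(\mathbf w^{t-1})\|^2\le\frac{4\vartheta}{\gamma R}+\frac{8\beta\gamma\sigma^2}{N}+\frac{16\Gamma_J^2}{M}+\frac{6\Gamma_J\sigma}{\sqrt{MNI}}. \tag{6}$$

*Proof.* See Appendix B. ∎

**Remark:** For $J=\emptyset$, the sketch is as long as a sub-model and the last two terms vanish. This recovers the known drift-free guarantee of mini-batch SGD. The new content is the case of nonempty $J$, where the sketch can be much shorter than the sub-model. When $J$ contains every client-side layer, no $d_j$ appears in the theorem.

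**Corollary 1.** *Let $\varepsilon\le\beta\vartheta$ and let $B\ge1$ be an integer. Choose*
$$I=1+\Big\lfloor49\Big(\frac{\sigma^2}{N\varepsilon}+\frac{D_\varepsilon}{B}\Big)\Big\rfloor,\quad M=BI,\quad\gamma=\frac1{8\beta I},\quad R=I\Big\lceil\frac{392\beta\vartheta}{\varepsilon}\Big\rceil. \tag{7}$$
*Then the left side of (6) is at most $\varepsilon$, and*
$$R=O\Big(\frac{\beta\vartheta}{\varepsilon}\Big(1+\frac{\sigma^2}{N\varepsilon}+\frac{D_\varepsilon}{B}\Big)\Big). \tag{8}$$

*Proof.* Take a set $J$ attaining $D_\varepsilon$. Then $M\ge r_J+1$, and each of $\vartheta/(\gamma R)$, $\sigma^2/(NI)$, and $\Gamma_J^2/M$ is at most $\varepsilon/49$. The right side of (6) is at most $(4+1+16+6)\varepsilon/49$. ∎

**Insights:** By (5), the budget $B=r$, which is at most the number of client-side activations in one mini-batch, gives
$$R=O\Big(\frac{\beta\vartheta}{\varepsilon}+\frac{\beta\vartheta(\sigma_c^2+\sigma_s^2/N)}{\varepsilon^2}\Big).$$
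The budget $B\ge r(1+N\sigma_c^2/\sigma^2)$ gives the rate that (1) provides when complete sub-models are aggregated in every round. Both statements hold for any number of parameters and any data heterogeneity.

A shorter sketch suffices if the sample losses are also smooth. Suppose that the single-sample gradients are unbiased, are $\bar\beta$-Lipschitz, and satisfy Assumption 3 with dimensions $n_j$. Then Lemma 1 and Theorem 1 hold with $(r_J,\Gamma_J)$ replaced by $\big((\bar\beta/\beta)\sum_jn_j,\,0\big)$, as shown in Appendix A.

## V. Problem Formulation

We now ask how many rounds are needed under a given MA budget when any encoding and any update rule are allowed. We merge the two servers and let every device cut at $L_c$. All parties share unlimited randomness. A round of a *$B$-bit protocol* proceeds as follows.

1. Each device selects a client-side model from what it has observed. The server selects a server-side model for each device.
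2. A fresh stochastic gradient is evaluated at each of these $N$ models. Each device observes the client-side part of its own gradient. The server observes all the models and gradients in full.
3. The server sends each device one of $2^B$ messages.

At the end, the server outputs any point $\hat{\mathbf w}$. Thus split training and the uplink are free, and only the MA downlink is limited.

Fix $N$, $\beta$, $\vartheta$, all $\sigma_j$, and the client-side sizes $d_j$ and $r_j$. The server-side dimensions are unrestricted. Let $R^*$ be the least number of rounds in which some $B$-bit protocol ensures
$$\mathbb E\|\nabla f(\hat{\mathbf w})\|\le\sqrt\varepsilon \tag{9}$$
on every instance satisfying Assumptions 1–3. If the left side of (6) is at most $\varepsilon$, a uniformly chosen iterate satisfies (9). A lower bound on $R^*$ therefore applies to the criterion of [1] as well.

## VI. Solution Approach

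SketchSFL broadcasts one real number $\alpha$ along with its signs. Replacing $\alpha$ by a constant yields a $B$-bit protocol, and a chain construction gives the converse.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties, for every integer $B\ge1$.*

*(i) If $\varepsilon\le\beta\vartheta$, then*
$$R^*\le\frac{C\beta\vartheta}{\varepsilon}\Big(1+\frac{\sigma^2}{N\varepsilon}+\frac{D_\varepsilon}{B}\Big).$$

*(ii) If $N\ge2$, $1\le L_c<L$, $\varepsilon\le c\min\{\beta\vartheta,\sigma_1^2,\dots,\sigma_{L_c}^2\}$, and $D_\varepsilon\ge C\log(N\beta\vartheta/\varepsilon)$, then*
$$R^*\ge\frac{c\beta\vartheta}{\varepsilon}\Big(1+\frac{\sigma_s^2}{N\varepsilon}+\frac{D_\varepsilon}{B+\log D_\varepsilon}\Big).$$

*Proof.* See Appendices C and D. ∎

For $B\ge\log D_\varepsilon$, the MA terms agree up to an absolute constant, simultaneously in all the parameters $d_j$, $r_j$, and $\sigma_j$. If also $\sigma_c=O(\sigma_s)$, the two bounds agree in every term.

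## VII. Performance Comparison

Our comparison is analytical. The table lists the MA traffic per device that suffices to reach accuracy $\varepsilon\le G_c^2$, up to constants.

| Method | Uses $G_c$ | Total MA traffic |
|---|---|---|
| AdaptSFL [1], and [7] with a common fixed cut | yes | $d_cG_c\beta\vartheta/\varepsilon^{3/2}$ |
| Mini-batch SGD, SCAFFOLD [8], [9] | no | $d_c\beta\vartheta/\varepsilon$ |
| SketchSFL | no | $D_\varepsilon\beta\vartheta/\varepsilon$ |

For example, let the client-side model be an embedding table, or a dense layer with inputs of bounded norm. As the input dimension grows with $\beta$, $\vartheta$, and $\sigma$ fixed, the first two entries diverge while the third stays bounded.

There is no gain over the second row for layers with $r_j=d_j$, such as early convolutions, or when $\varepsilon$ is so small that $D_\varepsilon=d_c$. Under its hypotheses, Theorem 2 shows that no protocol improves the MA term in those cases.

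## VIII. Conclusions

In this paper, we proved a convergence bound for SFL that has no drift term, needs no second-moment bound, and is independent of the client-side parameter count under a fixed MA budget. We also showed that its dependence on the budget is optimal.

The guarantee concerns the modified update (4), which costs $O(Md_c)$ operations per MA and uses real numbers on the uplink. The lower bound is an oracle bound: its stochastic gradients satisfy Assumptions 2 and 3 but are not generated by a specific network. Faster structured sketches, uplink quantization, and experiments are left for future work.

## Appendix

### A. Proof of Lemma 1

Fix $i$ and let $h(s)=\mathbb Ef_i(\mathbf w+s\mathbf Z)$. Since $\nabla f_i$ is Lipschitz,
$$h'(s)=\sum_{j\le L_c}\mathbb E\langle\nabla_jf_i(\mathbf w+s\mathbf Z),\mathbf Z_j\rangle.$$
Fix $j$, condition on the other blocks of $\mathbf Z$, and write $\mathbf u(\mathbf Z_j)=\nabla_jf_i(\mathbf w+s\mathbf Z)$. The map $\mathbf u$ is $\beta s$-Lipschitz.

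Let $P$ be an orthogonal projector that is independent of $\mathbf Z_j$, with complement $P^\perp$. Given $P$, the vector $P\mathbf Z_j$ is centered and independent of $P^\perp\mathbf Z_j$. Hence
$$\mathbb E\langle\mathbf u(\mathbf Z_j),P\mathbf Z_j\rangle=\mathbb E\langle\mathbf u(\mathbf Z_j)-\mathbf u(P^\perp\mathbf Z_j),P\mathbf Z_j\rangle\le\beta s\,\mathbb E\operatorname{rank}P. \tag{10}$$
For $j\notin J$, take $P$ to be the identity. The $j$-th term of $h'(s)$ is then at most $\beta sd_j$.

For $j\in J$, draw independent mini-batches $\xi$ and $\xi'$. Let $\mathbf g\in V$ and $\mathbf g'\in V'$ be their layer-$j$ gradients at $\mathbf w+s\mathbf Z$, with the subspaces given by Assumption 3. These subspaces do not depend on $\mathbf Z_j$. Let $P$ project onto $V$, and let $Q$ project onto $P^\perp V'$. Both projectors have rank at most $r_j$.

We use the unbiasedness of $\mathbf g'$, followed by $P^\perp\mathbf g'\in\operatorname{range}Q$ and $P^\perp\mathbf g=0$:
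$$\mathbb E\langle P^\perp\mathbf u(\mathbf Z_j),\mathbf Z_j\rangle=\mathbb E\langle P^\perp\mathbf g',\mathbf Z_j\rangle=\mathbb E\langle P^\perp(\mathbf g'-\mathbf g),Q\mathbf Z_j\rangle\le\sqrt{2\sigma_j^2}\,\sqrt{r_j}.$$
The last step is the Cauchy–Schwarz inequality. Together with (10), the $j$-th term is at most $\beta sr_j+\sqrt2\sigma_j\sqrt{r_j}$.

Thus $h'(s)\le\beta sr_J+\sqrt2\Gamma_J$. Integrating in $s$ and averaging over $i$ proves the lemma.

For smooth sample losses, let $\mathbf g$ be a single-sample gradient and let $P$ project onto its subspace. Then $\mathbb E\langle\mathbf u,\mathbf Z_j\rangle=\mathbb E\langle\mathbf g,P\mathbf Z_j\rangle$. The argument of (10), applied to $\mathbf g$, bounds this by $\bar\beta sn_j$. ∎

### B. Proof of Theorem 1

Condition on the model $\mathbf w$ at the start of an interval. Write $\nabla f(\mathbf w)=(\nabla_c,\nabla_s)$ and $v=\sigma^2/(NI)$. Then $\mathbb E\mathbf g=\nabla f(\mathbf w)$ and $\mathbb E\|\mathbf g-\nabla f(\mathbf w)\|^2\le v$.

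Suppose $\mathbf g_c\ne0$. Put $\hat{\mathbf g}=\mathbf g_c/\|\mathbf g_c\|$, $\zeta_k=\langle\mathbf z_k,\hat{\mathbf g}\rangle$, and $\mu=\frac1M\sum_k|\zeta_k|$. Given $\mathbf g$, the $\zeta_k$ are independent standard Gaussians, and
$$\frac1M\sum_k\operatorname{sign}(u_k)\mathbf z_k=\mu\hat{\mathbf g}+\frac{\mathbf Z^\perp}{\sqrt M},$$
where $\mathbf Z^\perp$ is standard Gaussian on $\hat{\mathbf g}^\perp$ and is independent of $\zeta=(\zeta_k)_k$. By Jensen's inequality,
$$\mathbb E\mu=\sqrt{2/\pi},\qquad 2/\pi\le\mathbb E\mu^2\le1,\qquad\mathbb E\mu^4\le3.$$

Adding an independent standard Gaussian multiple of $\hat{\mathbf g}$ to $-\mathbf Z^\perp$ produces a standard Gaussian $\mathbf Z$. Smoothness then gives, for all $\mathbf y$ and $s$,
$$\mathbb Ef(\mathbf y-s\mathbf Z^\perp)\le\mathbb Ef(\mathbf y+s\mathbf Z)+\beta s^2/2.$$
Apply this inequality and Lemma 1 with $s=\eta\alpha/\sqrt M$ and $\mathbf y=(\mathbf w_c-\eta\alpha\mu\hat{\mathbf g},\ \mathbf w_s-\eta\mathbf g_s)$. Bounding $f(\mathbf y)$ by smoothness and using $M\ge r_J+1$, we obtain
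$$\begin{aligned}\mathbb E[f(\mathbf w^+)\mid\mathbf g,\zeta]\le{}&f(\mathbf w)-\eta\langle\nabla_s,\mathbf g_s\rangle-\eta\alpha\mu\langle\nabla_c,\hat{\mathbf g}\rangle\\&+\frac{\beta\eta^2}{2}\big(\|\mathbf g_s\|^2+\alpha^2\mu^2+\alpha^2\big)+\frac{\sqrt2\,\eta\alpha\Gamma_J}{\sqrt M}.\end{aligned} \tag{11}$$
This derivation is valid for any $\alpha\ge0$ determined by $(\mathbf g,\zeta)$. If $\mathbf g_c=0$, the client-side step is distributed as $s\mathbf Z$. In that case (11) holds with $\hat{\mathbf g}=0$ and with the $\zeta_k$ taken as auxiliary standard Gaussians.

For SketchSFL, $\alpha=\mu\|\mathbf g_c\|$. Taking expectations in (11) yields
$$\frac{f(\mathbf w)-\mathbb Ef(\mathbf w^+)}{\eta}\ge\frac2\pi\|\nabla f\|^2-2\beta\eta\big(\|\nabla f\|^2+v\big)-\frac{\sqrt2\,\Gamma_J}{\sqrt M}\big(\|\nabla f\|+\sqrt v\big).$$
We have $2\beta\eta\le\frac14$ and $\sqrt2\,\Gamma_J\|\nabla f\|/\sqrt M\le\frac18\|\nabla f\|^2+4\Gamma_J^2/M$. Since $\frac2\pi-\frac38\ge\frac14$,
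$$\|\nabla f(\mathbf w)\|^2\le\frac{4\big(f(\mathbf w)-\mathbb Ef(\mathbf w^+)\big)}{\eta}+8\beta\eta v+\frac{16\Gamma_J^2}{M}+6\Gamma_J\sqrt{\frac vM}.$$
The model is constant within each interval. Averaging over the $R/I$ intervals and telescoping gives (6). ∎

### C. Proof of Theorem 2(i)

Use the parameters (7) and the constant scale $\alpha=\sqrt\varepsilon/7$. Then $\beta\eta=1/8$, and each of $v$, $\Gamma_J^2/M$, and $\vartheta/(\gamma R)$ is at most $\alpha^2$. The triangle inequality gives $\langle\nabla_c,\hat{\mathbf g}\rangle\ge\|\nabla_c\|-2\|\mathbf g_c-\nabla_c\|$. Hence (11) implies
$$\begin{aligned}\frac{f(\mathbf w)-\mathbb Ef(\mathbf w^+)}{\eta}&\ge\frac{15}{16}\|\nabla_s\|^2+\frac34\alpha\|\nabla_c\|-\Big(\frac3{16}+2+\sqrt2\Big)\alpha^2\\&\ge\frac34\alpha\|\nabla f(\mathbf w)\|-4\alpha^2,\end{aligned}$$
where the second step uses $\frac{15}{16}x^2\ge\frac34\alpha x-\frac3{20}\alpha^2$.

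After telescoping, a uniformly chosen iterate satisfies $\mathbb E\|\nabla f\|\le20\alpha/3<\sqrt\varepsilon$. The $M=BI$ signs of each interval can be sent during $I$ additional rounds. This gives a $B$-bit protocol with $2R$ rounds, and (8) completes the proof. ∎

### D. Proof of Theorem 2(ii)

The hard loss has $K$ stages. In each stage, one group of devices learns a random string of $D$ signs. The server can advance only after a device in the other group holds a model correlated with that string. Below, $C$ denotes absolute constants.

*Step 1: Dimensions.* Let $c_1\in(0,1]$ be a small absolute constant, fixed in Step 5. By hypothesis, we may assume $\sqrt\varepsilon\le c_1\sigma_j$ for all $j\le L_c$. Consider the map
$$D\longmapsto\sum_{j\le L_c}D_j,\qquad D_j=\min\Big\{d_j,\ \big\lfloor c_1\sigma_j\sqrt{r_jD/\varepsilon}\big\rfloor\Big\}.$$
It is nondecreasing and maps $\{r,\dots,d_c\}$ into itself, with $r_j\le D_j\le d_j$. It therefore has a fixed point $D=\sum_jD_j$.

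For $J=\{j:D_j<d_j\}$, we have $D\ge r_J$ and $D\ge\frac{c_1}{2}\Gamma_J\sqrt{D/\varepsilon}$. Hence $D\ge c_1^2D_\varepsilon/8$. We use $D_j$ coordinates of layer $j$ and collect them in $\mathbf x\in\mathbb R^D$. The loss ignores the other client-side coordinates.

*Step 2: A building block.* Fix an even $C^2$ function $\phi$ with $\phi=0$ on $[0,2]$, $0\le\phi'\le1$ on $[2,3]$, and $\phi'=1$ on $[3,\infty)$. For $\mathbf v\in\mathbb R^n$ and $\mathbf a\in\{\pm1\}^n$, define
$$q(\mathbf v,\mathbf a)=\frac1n\sum_la_l\tanh(\sqrt n\,v_l),\qquad U(\mathbf v)=\frac1n\sum_l\phi(\sqrt n\,v_l).$$
Their partial derivatives are at most $1/\sqrt n$ in absolute value, and their Hessians have norm at most $C$. For fixed $\mathbf v$ and uniform $\mathbf a$, Hoeffding's inequality gives
$$\Pr\big(q(\mathbf v,\mathbf a)>1/4\big)\le e^{-n/32}. \tag{12}$$
With $\kappa=\operatorname{sech}^2(3)/\sqrt{10}$, we also have
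$$q(\mathbf v,\mathbf a)<3/4\ \text{ and }\ \lambda\ge1\quad\Longrightarrow\quad\|\nabla U-\lambda\nabla q\|\ge\kappa. \tag{13}$$
To see this, put $X_l=a_l\sqrt n\,v_l$. Since $0.9\tanh2-0.1>3/4$, at least $n/10$ indices have $X_l\le2$. For each of them,
$$\sqrt n\,a_l\,\partial_l(U-\lambda q)=\phi'(X_l)-\lambda\operatorname{sech}^2X_l\le-\operatorname{sech}^23.$$

*Step 3: The chain.* Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[3/4,\infty)$, and has $\Psi'\ge1$ on $[3/8,5/8]$. The server-side variables are $\mathbf y_1,\dots,\mathbf y_K\in\mathbb R^n$. Draw independent uniform strings $\mathbf a_t\in\{\pm1\}^D$ and $\mathbf e_t\in\{\pm1\}^n$. Put $o_0=1$ and, for $1\le t\le K$,
$$q_t=q(\mathbf x,\mathbf a_t),\qquad p_t=q(\mathbf y_t,\mathbf e_t),\qquad o_t=\Psi(2p_t-\tfrac12),$$
$$S_t=\sum_{k\ge t}o_k,\qquad\omega_t=o_{t-1}\big(1-\Psi(S_t)\big).$$
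Thus $o_t=0$ for $p_t\le3/8$, and $o_t=1$ for $p_t\ge5/8$. Define $H=H_0+H_1+H_2$ by
$$H_0=U(\mathbf x)+\sum_t\big[U(\mathbf y_t)-A\Psi(p_t)\big],$$
$$H_1=-\sum_t\omega_tq_t,\qquad H_2=-\sum_t\omega_t\Psi(q_t)(1+p_t),$$
where the absolute constant $A$ is chosen below.

Call $t$ active if $S_t<3/4$. Inactive terms of $H_1$ and $H_2$ vanish along with their first two derivatives. The active indices form a suffix of $\{1,\dots,K\}$, so
$$\sum_t\omega_t\le\sum_{t\text{ active}}o_{t-1}\le2. \tag{14}$$
It follows that $|\partial(H_1+H_2)/\partial p_k|\le A_0$ for an absolute constant $A_0$. Set $A=A_0+1$. Then $H(0)=0$ and $H\ge-AK-6$.

We next bound the Hessians. That of $H_0$ is block diagonal and has norm at most $C$. Since $\Psi\ge0$ and $\Psi''$ is bounded, $(\Psi')^2\le C\Psi$. Hence $\|\nabla o_k\|^2\le Co_k$. The vectors $\nabla o_k$ lie in different blocks, so $\|\nabla S_t\|^2\le CS_t$, and $\nabla^2S_t$ is block diagonal with norm at most $C$.

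Each of $H_1$ and $H_2$ therefore has the form $\sum_to_{t-1}h_t$, where the value, gradient, and Hessian of every $h_t$ are bounded by $C$. The Hessian of this sum is
$$\sum_{t\text{ active}}\Big[h_t\nabla^2o_{t-1}+\nabla o_{t-1}\nabla h_t^{\top}+\nabla h_t\nabla o_{t-1}^{\top}+o_{t-1}\nabla^2h_t\Big].$$
The first part is block diagonal, and the last is bounded using (14). Each middle part has squared Frobenius norm at most $C\sum_{t\text{ active}}\|\nabla o_{t-1}\|^2\le C$. So $H_0$, $H_1$, and $H_2$ are all $C$-smooth.

*Step 4: If $p_K\le1/4$, then $\|\nabla H\|\ge\kappa$.* Suppose first that some $p_k\in(3/8,5/8)$. Then $\nabla_{\mathbf y_k}H=\nabla U-\lambda\nabla p_k$ with $\lambda\ge A-A_0=1$, and (13) applies.

Otherwise, every $o_k$ equals $0$ or $1$ and has zero gradient. Let $t$ be the least index with $S_t=0$, which exists because $o_K=0$. Then $\omega_t=1$, the other $\omega_k$ vanish, and all $\nabla\omega_k$ vanish. There are two cases.

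- If $q_t<3/4$, apply (13) to $\nabla_{\mathbf x}H=\nabla U-[1+\Psi'(q_t)(1+p_t)]\nabla q_t$.
- If $q_t\ge3/4$, note that $p_t\le3/8$ and apply (13) to $\nabla_{\mathbf y_t}H=\nabla U-[1+A\Psi'(p_t)]\nabla p_t$.

*Step 5: Local losses and stochastic gradients.* Give $N_1=\lceil N/2\rceil$ devices, called type 1, the function $(N/N_1)(H_0+H_1)$. Give the other $N_2=\lfloor N/2\rfloor$ devices, called type 2, the function $(N/N_2)H_2$. These functions average to $H$ and are $C_1$-smooth for an absolute constant $C_1$.

Put $\theta=2\sqrt\varepsilon/\kappa$ and $\ell=\theta C_1/\beta$. Rescale each function $F$ to $f_i(\mathbf w)=\theta\ell F(\mathbf w/\ell)$, and take $\mathbf w^0=0$. Each $f_i$ is $\beta$-smooth. The gap is at most $\theta\ell(AK+6)\le\vartheta$ for some integer $K\ge1$ of order $\beta\vartheta/\varepsilon$. By Step 4, $p_K\le1/4$ implies $\|\nabla f\|\ge2\sqrt\varepsilon$. We continue to describe models by their coordinates $(\mathbf x,\mathbf y)$ before rescaling.

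The oracle returns the server-side gradient exactly. In client-side layer $j$, it selects $r_j$ of the $D_j$ coordinates uniformly at random. On a selected coordinate $l$, it returns
$$\frac{D_j}{r_j}\Big(\partial_lf_i+\frac{\theta\nu_l}{\sqrt D}\Big),$$
with independent standard Gaussians $\nu_l$. It returns zero elsewhere. This oracle is unbiased and satisfies Assumption 3.

By (14), $|\partial_lf_i|\le C\theta/\sqrt D$ on every client-side coordinate. The variance in layer $j$ is thus at most
$$\frac{C\theta^2D_j^2}{r_jD}\le Cc_1^2\sigma_j^2.$$
For small enough $c_1$, Assumption 2 holds.

*Step 6: A truncated run.* Divide time into $K$ phases of $\tau$ rounds, where $\tau$ is chosen in Step 7. In phase $t$, answer all queries using the functions obtained by these changes:

- set $o_k=0$ and $\Psi(p_k)=0$ for all $k\ge t$;
- delete the $t$-th term of $H_2$.

The answers in phase $t$ then depend only on $\mathbf a_1,\dots,\mathbf a_t$ and $\mathbf e_1,\dots,\mathbf e_{t-1}$. They equal the true answers whenever $p_k\le1/4$ for all $k\ge t$ and, for a type-2 device, $q_t\le1/4$. Consider three events in the truncated run.

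- $E_1$: a query in some phase $t$ has $p_k>1/4$ for some $k\ge t$, or the output has $p_K>1/4$.
- $E_2$: $\langle\mathbf a_k,\mathbf a_{k'}\rangle>D/32$ for some $k\ne k'$.
- $E_3$: a type-2 query in some phase $t$ has $q_t>1/4$.

Outside $E_1\cup E_3$, induction over the rounds shows that the true and truncated runs coincide, and the output has $\|\nabla f\|\ge2\sqrt\varepsilon$.

By independence and (12), $\Pr(E_1)\le(NK^2\tau+1)e^{-n/32}$. We choose $n$ so that this is at most $1/12$. Hoeffding's inequality gives $\Pr(E_2)\le K^2e^{-D/2048}$.

*Step 7: What a type-2 device can learn.* The server could encode information in the real-valued gradients that a device observes, so counting message bits is not enough.

Fix a phase $t$ and a type-2 device. Condition on the protocol's randomness, all the $\mathbf e_k$, the strings $\mathbf a_1,\dots,\mathbf a_{t-1}$, and the history before the phase. The string $\mathbf a_t$ is still uniform. Assume that the earlier strings have pairwise inner products at most $D/32$.

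If a point $\mathbf x$ has $q_k>1/4$ for $m\ge1$ indices $k<t$, the Cauchy–Schwarz inequality gives $m/4<\sqrt{m+m^2/32}$. Hence $m<32$.

In a round of the phase, the device observes a message, the selected coordinates, and, up to known factors, the values
$$\nu_l-\sum_{k<t}\lambda_k\,a_{k,l}\operatorname{sech}^2(\sqrt D\,x_l) \tag{15}$$
on those coordinates. Here $\lambda_k=(N/N_2)\,\omega_k\Psi'(q_k)(1+p_k)\in[0,C]$ is fixed before the oracle draws its randomness. The vector $\lambda$ is supported on a set of fewer than 32 indices that is determined by $\mathbf x$.

Round each $\lambda_k$ to a multiple of $1/(32\sqrt D)$. This moves the mean of (15) by at most $1$ in Euclidean norm. For a given $\mathbf x$, there are at most $(C\sqrt D)^{32}$ rounded vectors.

Define a reference law for the observation as follows. Select the coordinates as the oracle does, choose one of the rounded vectors uniformly, draw (15) with that vector, and choose the message uniformly. This law depends on the device's past observations only through $\mathbf x$, and it does not involve $\mathbf a_t$.

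For Gaussian densities $\pi,\pi'$ with identity covariance and means at distance at most $1$, we have $\int\pi^2/\pi'\le e$. Given the entire past, the likelihood ratio of the actual observation to the reference one therefore has second moment at most
$$\Lambda=e\,2^B(C\sqrt D)^{32}$$
under the reference law. By convexity, the same bound holds given only $\mathbf a_t$ and the device's own past observations.

The device's $\tau$ queries in the phase are functions of its first $\tau-1$ observations. The joint likelihood ratio of these observations has second moment at most $\Lambda^{\tau-1}$. Under the reference law, the queries are independent of $\mathbf a_t$. By (12) and the Cauchy–Schwarz inequality, the probability that one of them has $q_t>1/4$ is at most
$$\big(\Lambda^{\tau-1}\tau e^{-D/32}\big)^{1/2}.$$

Take $\tau=1+\lfloor D/(64\ln\Lambda)\rfloor\le D$. A union bound over devices and phases gives
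$$\Pr(E_3\setminus E_2)\le NK\sqrt D\,e^{-D/128}.$$
The hypothesis on $D_\varepsilon$ makes both this bound and $\Pr(E_2)$ at most $1/12$.

Every protocol with at most $K\tau$ rounds thus has $\mathbb E\|\nabla f(\hat{\mathbf w})\|\ge\frac34\cdot2\sqrt\varepsilon$ on average over the strings. It violates (9) for some fixed choice of them. Consequently,
$$R^*>K\tau=\Omega\Big(\frac{\beta\vartheta}{\varepsilon}\Big(1+\frac{D_\varepsilon}{B+\log D_\varepsilon}\Big)\Big). \tag{16}$$

*Step 8: The variance term.* Arjevani *et al.* [24] prove the following when $\varepsilon$ is at most a small absolute multiple of $\beta\vartheta$. Over $\beta$-smooth functions of arbitrary dimension with gap at most $\vartheta$, and unbiased gradient oracles with variance at most $\sigma_s^2$, every randomized algorithm needs $\Omega(\beta\vartheta\sigma_s^2/\varepsilon^2)$ queries to ensure (9).

If $\sigma_s>0$, give every device such a function, evaluated at $\sum_{j>L_c}(\sigma_j/\sigma_s)\mathbf w_j$. This preserves smoothness and gradient norms, and layer $j$ has variance at most $\sigma_j^2$. Since $R$ rounds make $NR$ queries,
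$$R^*=\Omega\Big(\frac{\beta\vartheta\sigma_s^2}{N\varepsilon^2}\Big).$$
Combining this with (16) proves the theorem. ∎
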